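# Secret Key Generation from Gaussian Sources When the Eavesdropper Must Also Quantize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several terminals observe iid samples of a nonsingular Gaussian vector and quantize them before any public discussion. We ask what happens if the eavesdropper sees the same samples without noise, but must also quantize them beforehand. Her quantizer is arbitrary. The terminals may use private randomness and interactive discussion. For any positive quantization rates at the terminals, we show that a positive secret key rate is achievable if and only if her rate is below the minimum, over all cuts of the terminal set, of Wyner's common information across the cut. We also find the threshold when she sees only some of the sources. On a Gaussian Markov tree, it is the least value of $\frac12\log\frac{1+|\rho|}{1-|\rho|}$ over the edges whose two ends she sees, where $\rho$ is the edge correlation. Wyner's common information of the weakest edge is also the threshold for a binary symmetric Markov tree that she sees in full. These results determine when the key capacity is positive, not its value.

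## I. Introduction

In the multiterminal source model of Csiszár and Narayan [1], terminals with correlated observations talk in public in order to agree on a secret key. Nitinawarat and Narayan [2] treated Gaussian observations. Vatedka and Kashyap [3] pointed out that measurements of a physical field must be quantized before they can be stored, and imposed a quantization rate at every terminal of a Gaussian Markov tree. Their eavesdropper hears the discussion and observes nothing else.

An eavesdropper can measure a physical field too. If she retains every measurement exactly, no key is possible. But the reason for quantizing applies to her as well. How large must her quantization rate be to prevent key generation?

One attack is to store a description that makes two groups of terminals conditionally independent. The rate needed for this is Wyner's common information [4]. Our main result is that, for Gaussian sources, no cheaper attack exists. This holds however small the terminals' own quantization rates are, provided that they are positive. Residual dependence alone does not guarantee a key: Pauwels, Gisin and Renner [5] have exhibited a finite source that the eavesdropper cannot decouple and that still has zero key capacity.

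The closest earlier work is on Maurer's bounded-storage model [6]. Cachin and Maurer [7] obtained keys from identical observations by having each party store a private random sample. Noisy binary observations were considered in [8]–[10], with a pre-shared key and worst-case errors. Those schemes subtract the length of an error-correcting message from the eavesdropper's uncertainty. On a binary symmetric source, this leaves a key only when her rate is below the mutual information. We are not aware of an earlier scheme that passes this point. For iid noise, ours reaches the larger threshold given by Wyner's common information, and needs no pre-shared key. The streaming model of [11] is different, since it limits her memory during the discussion as well.

A second line of work assumes a known memoryless channel to the eavesdropper. It includes advantage distillation [12], general criteria for a positive key rate [13], and lattice schemes for Gaussian sources [14]. Our eavesdropper instead applies an unknown function to the whole observed sequence.

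Our proof has two main steps. We show that a random projection makes an arbitrary rate-limited eavesdropper behave like a memoryless Gaussian one. We then use a chain rule for Gaussian common information to extend a key across any cut, one terminal at a time.

Several ingredients are borrowed. The private sampling comes from [7]. The Gaussian post-selection is a classical counterpart of that studied by Navascués and Acín [15]. The second-moment argument for projections goes back to Diaconis and Freedman [16]; see also [17]. The passage from entropy to min-entropy uses a change of measure as in [18], together with a Lipschitz property of log-likelihoods as in [19].

## II. Notation and Definitions

Logarithms are natural. We write $h$ for differential entropy, $h_2$ for the binary entropy function, and $\preceq$ for the positive semidefinite order. We will use the fact that the conditional entropy of a bit is at least the least probability of error in guessing it.

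The terminals form the set $V=\{1,\dots,m\}$, with $m\ge2$. A *cut* is a partition $(A,A^c)$ of $V$ with $1\in A\ne V$. Let $X=(X_v:v\in V)$ be zero-mean Gaussian with nonsingular covariance $\Phi$. Its *dependence graph* has an edge $uv$ whenever $u\neq v$ and $(\Phi^{-1})_{uv}\neq0$. We call $X$ a Gaussian Markov tree if this graph is a tree, and write $\rho_{uv}$ for the correlation coefficient of $X_u$ and $X_v$.

Given a cut, there are invertible linear maps taking $X_A$ and $X_{A^c}$ to standard normal vectors $U$ and $U'$ with $\mathbb E[U_iU'_j]=c_j\mathbf 1\{i=j\}$. The numbers $c_j\in[0,1)$ are the canonical correlations. Wyner's common information across the cut is [20]

$$C_W(A)=\frac12\sum_j\log\frac{1+c_j}{1-c_j}. \tag{1}$$

## III. Secret Key Generation Against a Quantizing Eavesdropper

### A. The Problem

The source produces $N$ iid copies of $X$. Terminal $v$ sees $X_v^N$. The eavesdropper sees $X_B^N$, where $B\subseteq V$ is a fixed, known, nonempty set.

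Terminal $v$ stores a randomized function of $X_v^N$ taking at most $e^{NR_v}$ values. The eavesdropper stores a randomized function $M$ of $X_B^N$ taking at most $e^{NR_{\rm e}}$ values. All randomizations are private and independent, and whatever is not stored is lost. She may choose her quantizer with full knowledge of the protocol.

The terminals then talk interactively over an authenticated public channel, possibly using fresh private randomness. The eavesdropper retains the entire transcript $F$. Each terminal outputs $K_v\in\mathcal K$. These outputs form an *$\epsilon$-secret key* if they all agree with probability at least $1-\epsilon$ and

$$\log|\mathcal K|-H(K_1\mid F,M)\le\epsilon$$

for every quantizer available to the eavesdropper. The capacity $C_{\rm key}$ is the supremum of the rates $R$ for which, for every $\epsilon>0$ and all large $N$, there is an $\epsilon$-secret key with $\log|\mathcal K|\ge N(R-\epsilon)$.

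Apart from the stronger eavesdropper, this model differs from that of [3] by allowing interaction and privately randomized quantizers.

### B. Main Results

Call a cut *exposed* if every edge of the dependence graph that crosses it has both ends in $B$. When $B=V$, every cut is exposed. Define

$$\Gamma=\min\{C_W(A):(A,A^c)\text{ is exposed}\},\qquad \min\emptyset=\infty.$$

**Theorem 1.** *Let $X$ be a nonsingular Gaussian source, let $R_v>0$ for all $v$, and let $0\le R_{\rm e}<\infty$. Then $C_{\rm key}>0$ if and only if $R_{\rm e}<\Gamma$.*

**Corollary 1.** *For a Gaussian Markov tree with edge set $E$, the threshold in Theorem 1 is*

$$\Gamma=\min_{uv\in E:\ u,v\in B}\ \frac12\log\frac{1+|\rho_{uv}|}{1-|\rho_{uv}|}.$$

*Proof.* An exposed cut is crossed by an edge $uv$ inside $B$, so its largest canonical correlation is at least $|\rho_{uv}|$. Conversely, deleting such an edge gives an exposed cut whose only nonzero canonical correlation is $|\rho_{uv}|$. ∎

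The same method applies to binary sources. In a *binary symmetric Markov tree*, one vertex carries a uniform sign. This sign is propagated along the tree and flipped independently on each edge $uv$ with probability $p_{uv}\in(0,\frac12)$.

**Theorem 2.** *For a binary symmetric Markov tree with $B=V$ and all $R_v>0$, we have $C_{\rm key}>0$ if and only if*

$$R_{\rm e}<\min_{uv\in E}\left[\log2+h_2(p_{uv})-2h_2\!\left(\frac{1-\sqrt{1-2p_{uv}}}2\right)\right]. \tag{2}$$

The bracket is Wyner's common information of $(X_u,X_v)$ [4]. Section V proves achievability for both theorems, and Section VI proves the converses.

## IV. Remarks on the Threshold

### A. Silent Terminals

The scheme of [3] keeps at least one leaf silent. Against a quantizing eavesdropper, silence can destroy the key.

**Proposition 1.** *In either theorem, take $B=V$. If $R_{\rm e}>I(X_v;X_{V\setminus\{v\}})$, then protocols in which terminal $v$ never speaks cannot achieve a positive key rate.*

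The proof is in Section VI. Suppose that $B=V$ and that every edge of a Gaussian Markov tree has correlation $\rho>0$. Throughout the range

$$\frac12\log\frac1{1-\rho^2}<R_{\rm e}<\frac12\log\frac{1+\rho}{1-\rho},$$

a positive key rate is achievable, but only if every leaf speaks.

### B. Two Terminals

Let $m=2$ and $B=V$. By Proposition 1, one-way protocols fail above the mutual information. For a Gaussian pair, two-way discussion tolerates a further $\log(1+|\rho|)$ nats per sample. At $\rho=0.1$, the mutual information is about $0.005$ nats and the threshold is about $0.100$ nats. Their ratio is unbounded as $\rho\to0$. For a binary pair with crossover probability $1/4$, the corresponding figures are $0.189$ and $0.610$ bits.

### C. Partially Observed Trees

An eavesdropper who retains one vertex exactly prevents key generation. By Corollary 1, one who sees any set of pairwise nonadjacent vertices of a Gaussian Markov tree cannot do so at any finite quantization rate.

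## V. The Secret Key Generation Scheme

The samples are divided into $L$ blocks of a large fixed length $n$, and $L\to\infty$. The scheme has four stages.

- *Quantization:* each terminal stores a private random selection of blocks at high precision.
- *Projection:* each block stored by all terminals is projected onto a few random directions, which are announced afterwards.
- *Distillation:* a fixed protocol turns each projected block into one bit per terminal.
- *Key generation:* these bits are reconciled and hashed.

We describe the components before assembling them.

### A. Reconciliation and Hashing

We use the following standard combination of Slepian–Wolf coding [21] and the leftover hash lemma [22].

**Lemma 1.** *Let $(a_i,(b_{v,i})_v)$, $1\le i\le L$, be iid and finite-valued. Terminal 1 holds $a^L$, and each other participating terminal $v$ holds $b_v^L$. Suppose that $0<R<r-\max_vH(a|b_v)$. For large $L$, there is a protocol with one public message that produces a key of rate at least $R$ with the following property. For any side information $\Omega$, the outputs are within total variation distance*

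$$e^{-cL}+2\Pr[-\log P(a^L|\Omega)<Lr]$$

*of a common uniform key independent of $\Omega$ and the message. Neither the protocol nor $c>0$ depends on $\Omega$.*

### B. Memoryless Gaussian Eavesdroppers

Let $0\prec\Sigma\preceq\Phi$. Write $X=Z+Z'$, where $Z\sim\mathcal N(0,\Phi-\Sigma)$ and $Z'\sim\mathcal N(0,\Sigma)$ are independent. The *$\Sigma$-eavesdropper* sees $Z$ for every sample, with no storage constraint. The next lemma shows how two terminals can gain an advantage over her by discarding small observations.

**Lemma 2.** *Let $(\alpha,\beta,\Omega)$ be zero-mean and jointly Gaussian, with $\alpha,\beta$ scalar. Suppose that the conditional covariance matrix of $(\alpha,\beta)$ given $\Omega$ is nonsingular and that*

$$\operatorname{Var}(\alpha+\beta\mid\Omega)>\operatorname{Var}(\alpha-\beta). \tag{3}$$

*Put $f=(\mathbf 1\{|\alpha|>\tau_1\},\mathbf 1\{|\beta|>\tau_2\})$. Let $a,b$ be the signs of $\alpha,\beta$ if $f=(1,1)$, and let $a=b=1$ otherwise. Then $H(a|f,\Omega)>H(a|b)$ for suitable $\tau_1,\tau_2>0$.*

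Given a cut, an *$A$-variable* is a linear function of $X_A$ and of auxiliary standard normal variables independent of $(X,Z)$. A *link* across the cut consists of:

- a terminal $v\notin A$;
- a possibly empty vector $T$, each entry of which is an $A$-variable or a coordinate of $X$;
- a variable $\alpha$, equal to an $A$-variable plus a linear function of $T$;
- a variable $\beta$, equal to a linear function of $(X_v,T)$.

We require the hypotheses of Lemma 2 to hold with $\Omega=(Z,T)$. The vector $T$ will be made public. Call $\Sigma$ *linked* if every cut has a link.

**Lemma 3.** *If $Z-X_B-X$ is a Markov chain and $I(X;Z)<\Gamma$, then $\Sigma$ is linked.*

A *finite protocol* uses a fixed number $k$ of samples. Each terminal passes each of its samples through a scalar quantizer with finitely many interval cells. The terminals then exchange a bounded number of bits, using private randomness, and each outputs a bit. We write $f\in\mathcal F$ for the transcript and $a$ for the bit of terminal 1. Their law on input $y\in\mathbb R^{m\times k}$ is denoted by $\kappa(f,a|y)$.

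**Lemma 4.** *Let $\mathcal E$ be a compact set of linked matrices. For every $\epsilon>0$, there are a finite protocol and an $\eta>0$ with these properties.*

1. *On iid $\mathcal N(0,\Phi)$ samples, all output bits agree with probability at least $1-\epsilon$.*
2. *For every $\Sigma\in\mathcal E$, any guess of $a$ from $(f,Z^k)$ is wrong with probability at least $1/4$.*
3. *For each $(f,a)$, the function $\kappa(f,a|\cdot)$ is either identically zero or everywhere at least $\eta$.*

Lemmas 2–4 are proved in Appendix A.

### C. Quantization and Projection

To cover both theorems, we now allow any source of the form

$$X=SW+\nu.$$

Here the eavesdropper sees $W\in\mathbb R^d$, which has zero mean, identity covariance and finite fourth moments. The noise $\nu\sim\mathcal N(0,\Psi)$ is independent of $W$, and $\Phi=SS^{\mathsf T}+\Psi$ is nonsingular. The word "linked" still refers to the Gaussian source with covariance $\Phi$.

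A block of $W$ is a matrix $w\in\mathbb R^{d\times n}$, whose law we denote by $P$. Define

$$C_w=\frac{ww^{\mathsf T}}n,\qquad \mathcal T=\{w:\|C_w-I\|\le n^{-1/4}\}.$$

Chebyshev's inequality gives $P(\mathcal T)\to1$. For $w\in\mathcal T$, put $\tilde w=C_w^{-1/2}w$. Let $\ell=2\lfloor\sqrt n\rfloor$. For an orthogonal projection $\Pi$ of rank $\ell$ on $\mathbb R^n$, set

$$\Sigma_\Pi(w)=\frac1nS\tilde w(I-\Pi)\tilde w^{\mathsf T}S^{\mathsf T}+\Psi\ \preceq\ \Phi.$$

**Proposition 2.** *Let $R>R_{\rm e}$. Suppose that there is a compact set $\mathcal E$ of linked matrices such that, for all large $n$ and all $\Pi$ of rank $\ell$,*

$$P\big(w\in\mathcal T,\ \Sigma_\Pi(w)\notin\mathcal E\big)\le e^{-nR}. \tag{4}$$

*Then $C_{\rm key}>0$ whenever all $R_v$ are positive.*

We prove this in the present subsection and the next. Choose $0<\epsilon<1/4$ with

$$h_2(2\epsilon)<\tfrac14\left(1-R_{\rm e}/R-5\epsilon\right), \tag{5}$$

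and fix the protocol given by Lemma 4.

Each terminal keeps each block independently with probability $\gamma$. It records which blocks it kept, and rounds their entries to the nearest point of $n^{-1}\mathbb Z\cap[-n,n]$. When the discussion opens, the terminals announce their selections. A block is *active* if all of them kept it, which happens with probability $\pi=\gamma^m$.

For each active block, terminal 1 draws a uniformly random $\Theta\in\mathbb R^{n\times k}$ with orthonormal columns. It announces a version $\hat\Theta$ with entries accurate to $n^{-3}$. In the analysis, we give the eavesdropper $\Theta$ itself. If $\hat x\in\mathbb R^{m\times n}$ is the rounded block, the terminals run the finite protocol on $\hat x\hat\Theta$. On inactive blocks, $\Theta$, $f$ and the output bits are set to constants.

The next lemma, proved in Appendix B, is where the eavesdropper becomes Gaussian. One should think of $Q$ as her posterior law for the block.

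**Lemma 5.** *Assume (4), and consider an active block. If $w\sim P$, the output bits agree with probability at least $1-\epsilon-o(1)$. If $w$ has an arbitrary law $Q$, and the noise remains independent with its original law, then*

$$H_Q(a|\Theta,f)\ge\frac14\left(1-\frac{D(Q\|P)}{nR}-Q(\mathcal T^c)\right)-o(1).$$

*The $o(1)$ terms tend to zero as $n\to\infty$, uniformly in $Q$.*

Fix $n$ so large that these terms are at most $\epsilon/4$, and that

$$P(\mathcal T^c)\le\epsilon/2,\qquad \log|\mathcal F|\le\epsilon nR,\qquad \frac{\log2}n<\min_vR_v.$$

Then choose $\gamma>0$ with

$$\frac{\log 2}{n}+2\gamma\log(2n^2+1)\le\min_vR_v.$$

The storage constraints hold if no terminal keeps more than $2\gamma L$ blocks. A terminal that would exceed this limit keeps none. This event has exponentially small probability, so we omit it from the analysis and add its probability to the final error.

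### D. Key Generation

Let $t$ be the public record of a block: the selection pattern, $\Theta$ and $f$. By Lemma 5,

$$H_Q(a|t)\ge\frac\pi4\left(1-\epsilon-\frac{D(Q\|P)}{nR}-Q(\mathcal T^c)\right). \tag{6}$$

We first extend (6) to an arbitrary joint law $Q$ of $w^L=(w_1,\dots,w_L)$. Put $\Omega_i=(w^{i-1},t_{i+1}^L)$. The blocks are processed independently, so

$$H_Q(a^L|t^L)\ge\sum_iH_Q(a_i|a^{i-1},t^L,w^{i-1})=\sum_iH_Q(a_i|t_i,\Omega_i).$$

Given $\Omega_i$, the pair $(t_i,a_i)$ is still obtained from $w_i$ by the same channel. Thus (6) applies to each conditional law $Q_{w_i|\Omega_i}$. Moreover,

$$\begin{aligned}\sum_i\mathbb E\,D(Q_{w_i|\Omega_i}\|P)&=D(Q\|P^L)+\sum_iI(w_i;t_{i+1}^L|w^{i-1})\\&\le D(Q\|P^L)+I(w^L;t^L)\\&\le D(Q\|P^L)+L\log|\mathcal F|.\end{aligned}$$

The last step holds because the selection patterns and projection matrices are independent of $w^L$. If $\sigma(w^L)$ counts the blocks outside $\mathcal T$, we obtain

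$$H_Q(a^L|t^L)\ge\frac\pi4\left(L(1-2\epsilon)-\frac{D(Q\|P^L)}{nR}-\mathbb E_Q\sigma\right). \tag{7}$$

We next turn (7) into a high-probability bound. By conditioning on the eavesdropper's randomness and on the fewer than $n$ unused samples, we may take $M$ to be a function of $w^L$. For each value $\mu$ of positive probability, define

$$\imath_\mu(t^L,a^L)=-\log\Pr[a^L\mid t^L,M=\mu].$$

Let $s=\frac\pi4(1-R_{\rm e}/R-4\epsilon)$, and let

$$\mathcal B_\mu=\{w^L:\sigma(w^L)\le\epsilon L,\ \ \mathbb E[\imath_\mu\mid w^L]<Ls\}.$$

If $P^L(\mathcal B_\mu)>0$, take $Q=P^L(\cdot|\mathcal B_\mu)$. Cross-entropy dominates entropy, so $Ls\ge\mathbb E_Q\imath_\mu\ge H_Q(a^L|t^L)$. Since $D(Q\|P^L)=-\log P^L(\mathcal B_\mu)$, inequality (7) gives

$$P^L(\mathcal B_\mu)\le e^{-Ln(R_{\rm e}+\epsilon R)}.$$

There are at most $e^{(L+1)nR_{\rm e}}$ values of $\mu$. The union of the sets $\mathcal B_\mu$ therefore has exponentially small probability. So does the event $\sigma>\epsilon L$.

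Now $e^{-\imath_\mu}$ is a ratio of two integrals against $P^L(\cdot|M=\mu)$. The numerator integrates the product of the likelihoods of the $(f_i,a_i)$, and the denominator that of the $f_i$. These likelihoods are conditional on $w_i$, the selection pattern and $\Theta_i$. By property 3 of Lemma 4, for every possible $(t_i,a_i)$ each factor lies in $[\eta,1]$, whatever $w_i$ is.

Changing one pair $(t_i,a_i)$ thus changes $\imath_\mu$ by at most $2\log(1/\eta)$. These pairs are independent given $w^L$. McDiarmid's inequality, together with the preceding bounds, gives

$$\Pr\left[\imath_M<\frac{L\pi}4\left(1-\frac{R_{\rm e}}R-5\epsilon\right)\right]\le e^{-c'L} \tag{8}$$

for large $L$, with $c'>0$ independent of the eavesdropper's quantizer.

Let $b_v$ consist of terminal $v$'s bit and the indicator that the block is active. Then $H(a|b_v)\le\pi h_2(2\epsilon)$. By (5), (8) and Lemma 1 with $\Omega=(t^L,M)$, there is a key of positive rate whose total variation error is exponentially small in $L$. Its length is $O(L)$, so $\log|\mathcal K|-H(K_1|F,M)\to0$ uniformly over her quantizers. This proves Proposition 2. ∎

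### E. Achievability in Theorem 1

Let $W$ be the whitened version of $X_B$, and let $SW=\mathbb E[X|X_B]$. Choose $R_{\rm e}<R<R'<\Gamma$, and put

$$\mathcal E=\{S\Lambda S^{\mathsf T}+\Psi:\ 0\prec\Lambda\preceq I,\ \det\Lambda\ge e^{-2R'}\}.$$

Every such $\Lambda$ satisfies $\Lambda\succeq e^{-2R'}I$, so $\mathcal E$ is a compact set of positive definite matrices.

Given $\Lambda$, split $W$ as $Z_0+Z_0'$. The two parts are independent Gaussians, independent of $\nu$, with covariances $I-\Lambda$ and $\Lambda$. The corresponding eavesdropper sees $Z=SZ_0$. Then $Z-X_B-X$ is a Markov chain, and

$$I(X;Z)\le-\tfrac12\log\det\Lambda\le R'<\Gamma.$$

By Lemma 3, every member of $\mathcal E$ is linked.

To check (4), take $\Lambda=\tilde w(I-\Pi)\tilde w^{\mathsf T}/n$. Its determinant is Wilks' statistic $\det(w(I-\Pi)w^{\mathsf T})/\det(ww^{\mathsf T})$. This is distributed as a product of independent $\mathrm{Beta}(q_j,\ell/2)$ variables, with $q_j=(n-\ell-j+1)/2$ for $1\le j\le d$ [23, Ch. 8].

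Put $q=(n-\ell-d-1)/2$, so that $q_j-q\ge1$. The moment of order $-q$ of the $j$th factor is

$$\prod_{i=0}^{\ell/2-1}\frac{q_j+i}{q_j-q+i}\le n^{\ell/2}.$$

By Markov's inequality, $\Pr[\det\Lambda<e^{-2R'}]\le e^{-2qR'}n^{d\ell/2}\le e^{-nR}$ for large $n$. Proposition 2 now applies. ∎

### F. Achievability in Theorem 2

Each terminal adds independent standard normal noise to its signs, obtaining $X'=X+\nu$. We apply Proposition 2 to $X'$, with $S=\operatorname{Cov}(X)^{1/2}$, $W=S^{-1}X$ and $\Psi=I$.

For an edge $uv$, let $\rho_{uv}=1-2p_{uv}$, and let $g_{uv}$ be the sum of the $u$th and $v$th coordinate vectors. For small $\delta>0$, put

$$\mathcal E=\{I\preceq\Sigma\preceq\Phi:\ g_{uv}^{\mathsf T}\Sigma g_{uv}\ge4-2\rho_{uv}+\delta\text{ for all }uv\in E\}.$$

We have $\operatorname{Var}(X'_u-X'_v)=4-2\rho_{uv}$. Hence, for $\Sigma\in\mathcal E$, any edge crossing a cut gives a link with $T$ empty.

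Suppose that $w\in\mathcal T$ and that $\Sigma_\Pi(w)$ violates the constraint for an edge $uv$. Drop the subscripts on $p$ and $\rho$, and let $x,y\in\{\pm1\}^n$ be the sign sequences at the two ends. Since $\|w-\tilde w\|=o(\sqrt n)$, the squared distance from $x+y$ to the range of $\Pi$ is at most $n(2-2\rho+2\delta)$ for large $n$.

The ball of radius $2\sqrt n$ in that range has a $1$-net of size at most $(1+4\sqrt n)^\ell=e^{o(n)}$. Some net point $c$ satisfies $\|x+y-c\|^2\le n(2-2\rho+3\delta)$. Also, $w\in\mathcal T$ implies $\langle x,y\rangle=n(\rho+o(1))$. It follows that

$$2\langle x+y,c\rangle-\|c\|^2\ge4n(\rho-\delta). \tag{9}$$

For fixed $c$ and any $\lambda>0$, the number of pairs satisfying (9) is at most

$$e^{-4\lambda n(\rho-\delta)}\prod_{i=1}^n4\cosh^2(2\lambda c_i)\,e^{-\lambda c_i^2}.$$

Take $\tau=\tanh^{-1}\sqrt\rho$ and $\lambda=\tau/(4\sqrt\rho)$. The logarithmic derivative of the $i$th factor is $2\lambda(2\tanh(2\lambda c_i)-c_i)$. By concavity of $\tanh$ on $[0,\infty)$, that factor is largest at $c_i=\pm2\sqrt\rho$. The count is therefore at most

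$$\exp\!\Big(n\big[2\log(2\cosh\tau)-2\tau\sqrt\rho+4\lambda\delta\big]\Big)=\exp\!\Big(n\Big[2h_2\Big(\frac{1-\sqrt\rho}2\Big)+4\lambda\delta\Big]\Big).$$

Each pair arising from $\mathcal T$ has probability $e^{-n(\log2+h_2(p))+o(n)}$. Sum over net points and edges, and take $\delta$ small. This gives (4) for every $R$ below the right side of (2). ∎

## VI. The Converse

Let $\Gamma<\infty$ denote the threshold in either theorem. There are a cut and a variable $J$ such that

$$X_A-J-X_{A^c},\qquad J-X_B-X,\qquad I(X;J)=\Gamma. \tag{10}$$

In the Gaussian case, take a minimizing exposed cut. For each $c_j>0$, set

$$J_j=\frac{\sqrt{c_j}}{1+c_j}(U_j+U_j')+\sqrt{\frac{1-c_j}{1+c_j}}\,\zeta_j,$$

where the $\zeta_j$ are fresh standard normal variables. Then $J_j$ has variance $1$, and has covariance $\sqrt{c_j}$ with each of $U_j$ and $U'_j$. This gives the first and third properties in (10).

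For the second, note that $U_j=c_j^{-1}\mathbb E[U'_j|X_A]$. This conditional mean involves only vertices of $A$ with a neighbour in $A^c$, and all of these lie in $B$. The same reasoning applies to $U'_j$.

In the binary case, cut a minimizing edge. Let $J$ be the midpoint obtained by splitting it into two binary symmetric channels, each with crossover probability $(1-\sqrt{1-2p_{uv}})/2$.

We use the soft-covering lemma [4], [24], which says the following. Suppose that $R>I(X;J)$ and that $\lfloor e^{N'R}\rfloor$ codewords $j(\mu)$ are drawn independently from $P_J^{N'}$. Then the uniform mixture of the laws $P_{X|J}^{N'}(\cdot|j(\mu))$ approaches $P_X^{N'}$ in expected total variation.

Let $R_{\rm e}\ge\Gamma$, fix $\delta\in(0,1)$, and put $N'=\lfloor(1-\delta)N\rfloor$. There are codebooks of size at most $e^{NR_{\rm e}}$ for which the distance is $o(1)$. If $\Gamma=0$, a single codeword suffices. The eavesdropper draws $M$ from the posterior of the index, computed under the mixture, given the first $N'$ samples. By (10), this posterior depends only on $X_B^{N'}$.

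The law of $(X^N,M)$ is then within $o(1)$ of an ideal law. Under the ideal law, the first $N'$ samples are independent across the cut given $M$, and the remaining samples are independent of these and of $M$. Public discussion cannot increase the conditional mutual information across a cut [12]. By Fano's inequality, an $\epsilon$-secret key protocol run under the ideal law satisfies

$$H(K_1|F,M)\le(N-N')I(X_A;X_{A^c})+(\epsilon+o(1))\log|\mathcal K|+\log2.$$

Returning to the true law changes the left side by at most $o(1)\log|\mathcal K|+O(1)$. Thus $C_{\rm key}\le\delta I(X_A;X_{A^c})$. Letting $\delta\to0$ completes the proofs of Theorems 1 and 2. ∎

*Proof of Proposition 1.* Use the same encoder on $X_{V\setminus\{v\}}^N$, with $J=X_v$ and $N'=N$. Averaged over the codebook, the law of $(X_{V\setminus\{v\}}^N,j(M))$ is within $o(1)$ of that of $(X_{V\setminus\{v\}}^N,X_v^N)$. The eavesdropper runs terminal $v$'s quantizer and decoder on $j(M)$. Since $v$ does not affect the transcript, she obtains the other terminals' key with probability at least $1-\epsilon-o(1)$. Some fixed codebook does at least as well. ∎

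## Appendix A: Proofs for Memoryless Eavesdroppers

### A. Proof of Lemma 2

Let $\Delta$ be the conditional covariance matrix of $(\alpha,\beta)$. Put $s=\operatorname{Var}(\alpha+\beta|\Omega)$ and $s_0=\operatorname{Var}(\alpha-\beta)$. Since $s>s_0\ge\operatorname{Var}(\alpha-\beta|\Omega)$, the off-diagonal entry of $\Delta$ is positive. We may therefore take

$$(\tau_1,\tau_2)^{\mathsf T}=\tau\Delta(1,1)^{\mathsf T},\qquad\tau\to\infty.$$

Then $\tau_1+\tau_2=\tau s$ and $(\tau_1,\tau_2)\Delta^{-1}(\tau_1,\tau_2)^{\mathsf T}=\tau^2s$.

The event $a\ne b$ forces $|\alpha-\beta|>\tau s$. The Gaussian tail bound and Fano's inequality give

$$H(a|b)\le\exp\left(-\frac{\tau^2s^2}{2s_0}+O(\log\tau)\right).$$

With a fixed positive probability, the conditional mean of $(\alpha,\beta)$ given $\Omega$ has norm at most $1$. On this event, each of the two squares $\pm([\tau_1,\tau_1+1]\times[\tau_2,\tau_2+1])$ has conditional probability at least $e^{-\tau^2s/2-O(\tau)}$. The squares give the same $f$ and opposite values of $a$. Consequently,

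$$H(a|f,\Omega)\ge\exp\left(-\frac{\tau^2s}2-O(\tau)\right).$$

Since $s^2/s_0>s$, the lemma follows. ∎

### B. Proof of Lemma 3

First consider a cut that is not exposed. Some crossing edge $uv$ has $u\notin B$, where $u$ may lie on either side. Let $T=X_{V\setminus\{u,v\}}$. Linear regression gives

$$X_u=cX_v+\text{(a linear function of }T)+\zeta,\qquad c\ne0.$$

The residual $\zeta$ has positive variance and is independent of $(X_{V\setminus\{u\}},Z)$, because $B\subseteq V\setminus\{u\}$. Take $cX_v$ and $cX_v+\zeta$ as $\alpha$ and $\beta$, in the order dictated by the cut. Their conditional covariance is nonsingular, and

$$\operatorname{Var}(\alpha+\beta|Z,T)=4c^2\operatorname{Var}(X_v|Z,T)+\operatorname{Var}\zeta>\operatorname{Var}(\alpha-\beta).$$

Both assertions use $\Sigma\succ0$. This gives a link.

Now consider an exposed cut. Write $Y=X_{A^c}=S_0U'$, with $S_0$ invertible. Form a vector $\bar U$ of the same length as $U'$ by keeping the $U_j$ with $c_j>0$ and using fresh standard normal variables in the remaining positions. The entries of $\tilde Y=S_0\bar U$ are $A$-variables.

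The vectors $Y^\pm=Y\pm\tilde Y$ are independent, with covariances $2S_0\operatorname{diag}(1\pm c_j)S_0^{\mathsf T}$. By (1),

$$h(Y^+)-h(Y^-)=C_W(A)>I(X;Z).$$

Let $T_i=(Y_j,\tilde Y_j:j<i)$, which is equivalent to $(Y_j^+,Y_j^-:j<i)$. Then

$$\begin{aligned}\sum_ih(Y_i^+|Z,T_i)&\ge h(Y^+|Z,Y^-)\\&\ge h(Y^+)-I(X;Z)\\&>h(Y^-)=\sum_ih(Y_i^-|T_i).\end{aligned}$$

Hence $\operatorname{Var}(Y_i^+|Z,T_i)>\operatorname{Var}(Y_i^-|T_i)$ for some $i$. Let $v$ be the terminal that sees $Y_i$, and take

$$T=T_i,\qquad\alpha=\tilde Y_i-\mathbb E[\tilde Y_i|T],\qquad\beta=Y_i-\mathbb E[Y_i|T].$$

These satisfy (3). The entries of $(Y,\tilde Y)$ are linearly independent functions of $X$ and the auxiliary variables, so their covariance given $Z$ is nonsingular. The same is then true of $(\alpha,\beta)$ given $(Z,T)$. ∎

### C. Proof of Lemma 4

Fix a linked $\Sigma$. Call a set $A\ni1$ *feasible* if finite protocols can give its members a common uniform bit, independent of the transcript and $Z^k$, up to arbitrarily small total variation error. All terminals may speak. The set $\{1\}$ is feasible, using a private coin.

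Suppose that $A\ne V$ is feasible, and take a link $(v,T,\alpha,\beta)$. We show that $A\cup\{v\}$ is feasible. By repeating the protocol for $A$ on fresh samples, its members can obtain any fixed number of one-time-pad bits with arbitrarily small total error. We may therefore treat these pads as perfect.

Apply Lemma 2 with $\Omega=(Z,T)$. We implement its construction by two successive approximations.

First, replace $X_v$, the entries of $T$ and the $A$-variable in $\alpha$ by finitely quantized versions, and publish the quantized $T$. With a sufficiently fine and wide quantizer, the resulting $(f,a,b)$ equals the ideal triple with probability as close to $1$ as desired. The published vector is a function of $\Omega$. By Fano's inequality, the strict inequality of Lemma 2 persists.

Second, the other members of $A$ send terminal 1 a much finer quantization of their samples, encrypted with the pads. Terminal 1 generates the auxiliary normal variables and computes the quantized $A$-variables itself. With the first quantizer fixed, the probability of any error in this computation can be made arbitrarily small. The alphabets of $(f,a,b)$ and of the published vector $\hat T$ are now fixed. Another application of Fano's inequality gives

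$$H(a|f,\hat T,Z)>H(a|b)$$

for the variables actually produced.

Repeat this on many samples. The law of large numbers and Lemma 1 give terminals 1 and $v$ a secret bit with arbitrarily small error. Terminal 1 forwards it to the rest of $A$ using one more pad bit. Thus $A\cup\{v\}$ is feasible, and by induction so is $V$.

We next make the protocol independent of $\Sigma\in\mathcal E$. Replace $\Sigma$ by $\theta\Sigma$, with $0<\theta<1$. In each link, the new conditional covariance of $(\alpha,\beta,T)$ given $Z$ dominates $\theta$ times the old one. The same therefore holds for $(\alpha,\beta)$ given $(Z,T)$. There are finitely many cuts, so $\theta\Sigma$ is linked when $\theta$ is close to $1$.

By compactness, there are finitely many linked matrices $\Sigma_1,\dots,\Sigma_r$ such that each $\Sigma\in\mathcal E$ satisfies $\Sigma\succ\Sigma_j$ for some $j$. The $\Sigma$-eavesdropper is then a degraded version of the $\Sigma_j$-eavesdropper.

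Run a protocol for each $\Sigma_j$ on separate samples, and let each terminal add its $r$ bits modulo 2. For each $\Sigma\in\mathcal E$, one of these bits is nearly secret and is independent of the other runs. The sum is therefore nearly secret. Agreement does not depend on the eavesdropper. Since $r$ is fixed before the individual errors are chosen, properties 1 and 2 can be met with room to spare.

Finally, let each terminal, with a very small probability, replace its tuple of quantized samples by a uniformly random tuple. Properties 1 and 2 survive. Every joint tuple now has probability bounded below on every input, which gives property 3. ∎

## Appendix B: Proof of Lemma 5

*Replacing the projection.* Let $G\in\mathbb R^{n\times k}$ have iid $\mathcal N(0,1/n)$ entries, and realize $\Theta$ as $G(G^{\mathsf T}G)^{-1/2}$. Let $\nu'$ be the block of noise multiplied by $\Theta$. Its columns are iid $\mathcal N(0,\Psi)$, independently of $(w,G)$. For $w\in\mathcal T$, put

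$$y(w)=S\tilde wG+\nu'.$$

For every such $w$, the columns of $y(w)$ are exactly iid $\mathcal N(0,\Phi)$.

Before rounding, the projected block is $SC_w^{1/2}\tilde wG(G^{\mathsf T}G)^{-1/2}+\nu'$. We have $C_w\to I$ uniformly on $\mathcal T$, and $G^{\mathsf T}G\to I$ in probability. The entries of $Sw$ are $O(\sqrt n)$, so clipping at $\pm n$ has probability $o(1)$. In its absence, the two roundings change each projected entry by $O(n^{-1/2})$.

Thus $\hat x\hat\Theta-y(w)\to0$ in probability, uniformly on $\mathcal T$. The quantizers of the finite protocol have finitely many boundaries, and the entries of $y(w)$ have fixed densities. We may therefore run the protocol on $y(w)$ at a cost of $o(1)$ in probability. Since $P(\mathcal T)\to1$, this proves the assertion about agreement.

*Choosing a subspace.* Given $Q$, consider the $n\times n$ matrix

$$\Xi=\int_{\mathcal T}\tilde w^{\mathsf T}\tilde w\,Q(dw).$$

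Its trace is at most $dn$. Let $\Pi$ project onto the span of $\ell$ leading eigenvectors, and put $r(w)=\tilde w(I-\Pi)$. The remaining eigenvalues are at most $dn/\ell$, so

$$\iint_{\mathcal T^2}\left\|\frac{r(w)r(w')^{\mathsf T}}n\right\|_F^2Q(dw)Q(dw')=\frac{\operatorname{tr}\big[((I-\Pi)\Xi(I-\Pi))^2\big]}{n^2}\le\frac{d^2}\ell. \tag{11}$$

Let $\mathcal G=\{w\in\mathcal T:\Sigma_\Pi(w)\in\mathcal E\}$. By (4) and data processing for divergence,

$$Q(\mathcal G)\ge1-Q(\mathcal T^c)-\frac{D(Q\|P)+\log2}{nR}. \tag{12}$$

Write $y(w)=z(w)+e(w)$, where

$$z(w)=S\tilde w\Pi G,\qquad e(w)=Sr(w)G+\nu'.$$

The first term is determined by $\Pi G$, and the second is independent of $\Pi G$. Their columns are iid Gaussian with covariances $\Phi-\Sigma_\Pi(w)$ and $\Sigma_\Pi(w)$, respectively. For fixed $w\in\mathcal G$, the matrix $z(w)$ is thus exactly the observation of the $\Sigma_\Pi(w)$-eavesdropper.

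*Concentration.* Define

$$q_{f,a}(G)=\int_{\mathcal G}\mathbb E_{\nu'}\,\kappa(f,a|y(w))\,Q(dw).$$

Fix $w,w'\in\mathcal G$, and form $e(w)$ and $e(w')$ with independent copies of $\nu'$. They are jointly Gaussian, and corresponding columns have cross-covariance $Sr(w)r(w')^{\mathsf T}S^{\mathsf T}/n$. Their marginal covariances lie in the compact set $\mathcal E$ of positive definite matrices.

The Gaussian mutual information formula and Pinsker's inequality show that their joint law is within total variation distance

$$c\,\|r(w)r(w')^{\mathsf T}/n\|_F$$

of the product of its marginals. Here $c$ depends only on $k$, $S$ and $\mathcal E$. The formula is needed only when the norm is small, since otherwise the bound is trivial.

As $0\le\kappa\le1$, the same quantity bounds the covariance of $\kappa(f,a|y(w))$ and $\kappa(f,a|y(w'))$ given $\Pi G$. Integrating, and using (11) with the Cauchy–Schwarz inequality, gives

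$$\operatorname{Var}(q_{f,a}\mid\Pi G)\le cd/\sqrt\ell. \tag{13}$$

*The guessing error.* Any guess of $a$ from $(G,f)$, and hence any guess from $(\Theta,f)$, is wrong with probability at least

$$\begin{aligned}\mathbb E\sum_f\min_aq_{f,a}-o(1)&\ge\mathbb E\sum_f\min_a\mathbb E[q_{f,a}|\Pi G]-o(1)\\&\ge\int_{\mathcal G}\mathbb E\sum_f\min_a\mathbb E\big[\kappa(f,a|y(w))\,\big|\,z(w)\big]\,Q(dw)-o(1)\\&\ge\tfrac14Q(\mathcal G)-o(1).\end{aligned}$$

The first step uses (13) and the finiteness of $\mathcal F$. The second uses the fact that a minimum of integrals is at least the integral of the minimum. In the third, the integrand is the least guessing error of the $\Sigma_\Pi(w)$-eavesdropper, which is at least $1/4$ by Lemma 4.

All the error terms are uniform in $Q$. Combining this bound with (12) proves the lemma. ∎
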